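\documentclass{article}
\usepackage[a4paper,top=3cm,bottom=4cm,left=3.5cm,right=3.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\cov}{\boldsymbol{\Sigma}}
\newcommand{\Dec}{\mathscr{D}}
\newcommand{\Rec}{\mathscr{R}}
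\newcommand{\lip}[1]{\textnormal{Lip}(#1)}

\title{\textsc{Error Bounds for Deep Symmetric Autoencoders\\ from a Change of Coordinates}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symmetric orthogonal autoencoders are a nonlinear counterpart of principal component analysis. Brivio and Franco proved that their reconstruction error lies between two weighted sums of the projection errors of the individual layers. We give a simpler proof of this theorem, with the same hypotheses and constants, which requires no recursive error estimates. An encoder that keeps its residuals is a composition of isometries and scalar activations. With one scaling it never increases distances, and with another it never decreases them. Evaluating it at a point and at the reconstruction of that point gives both bounds. As byproducts, we obtain a quasi-optimality estimate for the encoder and two-sided bounds for biorthogonal architectures.
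\end{abstract}

\noindent{\small\textsc{Keywords:} autoencoders, error bounds, nonexpansive maps\\
\textsc{MSC:} 68T07, 47H09}

\section{Introduction}

In Principal Component Analysis (PCA), the reconstruction error can be read off directly. After a rigid change of coordinates, compression amounts to setting some entries of a vector to zero, and the error is the norm of those entries. For a deep autoencoder the situation is less clear, since information is discarded at several levels and each loss is then distorted by the nonlinear layers of the decoder. In this work we show that, for symmetric autoencoders with orthonormal weights, the reasoning used for PCA still applies, and that it is all one needs to prove the known error bounds.

\paragraph{Existing literature.}
Autoencoders whose decoder undoes the encoder layer by layer were studied by Teng and Choromanska \cite{TC} and, under biorthogonality constraints, by Otto, Macchio and Rowley \cite{OMR}. For orthonormal weights, Brivio and Franco \cite[Theorem 4.1]{BF} bounded the reconstruction error from above and below in terms of layerwise projection errors, and derived from this their Eckart-Young-Schmidt (EYS) initialization. They compare encoder and decoder at every hidden level, establish two recursive inequalities for the discrepancies, and unroll each of them. Later work has carried the architecture over to convolutional layers \cite{LTMR}, but we know of no other proof of the bounds.

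Our argument borrows two ideas from elsewhere. The first is to view an autoencoder as an invertible map, followed by a linear projection and by the inverse map. This is used as a design principle in \cite{NAK,PIE,BGB,OKW}, and setting coordinates aside after each layer is familiar from multiscale normalizing flows \cite{DSB}. The second is Mallat's proof that the scattering transform is nonexpansive \cite[Proposition 2.5]{Mallat}, see also \cite{MW}: a cascade that repeatedly applies an isometry, outputs part of the result, and passes the rest through a $1$-Lipschitz nonlinearity cannot increase distances.

\paragraph{Our contribution.}
We observe that a symmetric orthogonal encoder becomes a cascade of this kind once its residuals are kept and its activation is rescaled, and that a second rescaling reverses the inequality. The two weighted sums of \cite{BF} are then the squared distances between the images of two points, namely the input and its reconstruction. This proves the theorem in a few lines, without following the error through the decoder. The same argument yields two statements not contained in \cite{BF}: the encoder finds the best latent code up to an explicit factor, and similar bounds hold for every biorthogonal autoencoder.

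\paragraph{Work organization.}
Sections~\ref{sec:background} and~\ref{sec:symmetric} fix the notation and describe the architecture. Section~\ref{sec:insights} contains the proof, a comparison with the original one, and the byproducts. The proofs of the latter are collected in Appendix~\ref{app:proofs}. No result from the cited works is assumed.

\section{Mathematical background and notation}
\label{sec:background}

We first collect the elementary facts about Euclidean distances that will be needed.

\subsection{Notation}
\label{subsec:notation}

\paragraph{Vectors and matrices.}
The symbol $\|\cdot\|$ stands for the Euclidean norm. A list of vectors is identified with their concatenation, so that $\|(\bx,\by)\|^2=\|\bx\|^2+\|\by\|^2$. The set $\mathscr{O}_{m,n}$ consists of the matrices $\bV\in\R^{m\times n}$ with $\bV^\top\bV=\bI$. Square-integrable random vectors on a probability space $\mathscr{P}$ form the space $L^2(\mathscr{P};\R^m)$, and $\Ex[\bu]$ and $\cov[\bu]$ are the mean and covariance matrix of such a vector $\bu$.

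\paragraph{Maps.}
A map $F$ between Euclidean spaces is \emph{nonexpansive} if $\|F(\bx)-F(\by)\|\le\|\bx-\by\|$ for all $\bx,\by$. It is \emph{noncontractive} if the reverse inequality always holds, and an \emph{isometry} if it is both. Directly from the definition, each property is preserved by composition, by a change of scale $F\mapsto sF(\cdot/s)$ with $s>0$, and by letting $F$ act on one entry of a list while the others stay fixed.

\subsection{Linear reduction}

For $\bV\in\mathscr{O}_{m,n}$ and $\bb\in\R^m$, linear reduction splits a vector into a residual and a code:
\begin{equation}
\label{eq:split}
\bh\longmapsto\Big((\bI-\bV\bV^\top)(\bh-\bb),\;\bV^\top(\bh-\bb)\Big).
\end{equation}
This map is an isometry, because $(\bI-\bV\bV^\top)^2+\bV\bV^\top=\bI$.

\section{Symmetric orthogonal autoencoders}
\label{sec:symmetric}

We now recall the setting of \cite{BF}.

\subsection{The activation function}

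Let $\rho:\R\to\R$ be bilipschitz, that is, let the ratios $|\rho(x)-\rho(y)|/|x-y|$ lie between two positive constants. Such a function is continuous, strictly monotone and unbounded in both directions, so it has a Lipschitz inverse $\rho^{-1}:\R\to\R$. Both functions act on vectors entry by entry. By the definition of the Lipschitz constant,
\begin{equation}
\label{eq:activation}
t\rho\ \text{ is nonexpansive for } t=\lip{\rho}^{-1}\text{ and noncontractive for } t=\lip{\rho^{-1}}.
\end{equation}

\subsection{The architecture}

Fix integers $n_0\ge n_1\ge\dots\ge n_l\ge1$, with $l\ge1$. A \emph{symmetric orthogonal autoencoder} is specified by $\rho$, by weights $\bV_k\in\mathscr{O}_{n_{k-1},n_k}$ and by biases $\bb_k\in\R^{n_{k-1}}$, for $k=1,\dots,l$. Its encoding and decoding layers are
\[
e_k(\bh):=\rho\big(\bV_k^\top(\bh-\bb_k)\big),\qquad d_k(\bh):=\bV_k\,\rho^{-1}(\bh)+\bb_k .
\]
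The hidden representations, the decoder and the reconstruction map are, respectively,
\[
E_k:=e_k\circ\dots\circ e_1,\qquad \Dec:=d_1\circ\dots\circ d_l,\qquad \Rec:=\Dec\circ E_l,
\]
with $E_0$ the identity. The part of its input that $e_k$ discards is $p_k(\bh):=(\bI-\bV_k\bV_k^\top)(\bh-\bb_k)$. Accordingly, for $k=0,\dots,l-1$, the \emph{residual} of $\bv\in\R^{n_0}$ at level $k$ is
\[
r_k(\bv):=p_{k+1}(E_k(\bv))=E_k(\bv)-\big[\bV_{k+1}\bV_{k+1}^\top(E_k(\bv)-\bb_{k+1})+\bb_{k+1}\big].
\]
All these maps are Lipschitz, so they preserve square integrability of random vectors.

\section{Insights from a change of coordinates}
\label{sec:insights}

\subsection{The error bounds}

Let the encoder keep what it would otherwise discard. That is, for $t>0$, define
\[
\Phi_t(\bv):=\big(r_0(\bv),\;t\,r_1(\bv),\;\dots,\;t^{l-1}r_{l-1}(\bv),\;t^lE_l(\bv)\big).
\]
We need two properties of this map.

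\begin{lemma}
\label{lemma:coordinates}
For every symmetric orthogonal autoencoder:
\begin{itemize}
\item[(i)] $\Phi_t$ is nonexpansive for $t=\lip{\rho}^{-1}$ and noncontractive for $t=\lip{\rho^{-1}}$;
\item[(ii)] $\Phi_t(\Dec(\bc))=(\bzero,\dots,\bzero,t^l\bc)$ for all $\bc\in\R^{n_l}$ and $t>0$.
\end{itemize}
\end{lemma}

\begin{proof}
Set $F_k(\bh):=(p_k(\bh),\,t\,e_k(\bh))$. One passes from the one-entry list $(\bv)$ to $\Phi_t(\bv)$ in $l$ moves, the $k$th of which replaces the last entry $t^{k-1}\bh$ by the pair $t^{k-1}F_k(\bh)$. Each $F_k$ is an isometry \eqref{eq:split} followed by $t\rho$ on the second entry, so (i) follows from \eqref{eq:activation}. Since $\bV_k^\top\bV_k=\bI$, we have $F_k(d_k(\bh))=(\bzero,t\bh)$, which gives (ii).
\end{proof}

The theorem now follows by evaluating $\Phi_t$ at two points.

\begin{theorem}[Brivio and Franco {\cite[Theorem 4.1]{BF}}]
\label{theorem:main}
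For every symmetric orthogonal autoencoder with bilipschitz activation $\rho$, and every $\bu\in L^2(\mathscr{P};\R^{n_0})$,
\begin{equation}
\label{eq:main}
\sum_{k=0}^{l-1}\lip{\rho}^{-2k}\,\Ex\|r_k(\bu)\|^2
\le\Ex\|\bu-\Rec(\bu)\|^2\le
\sum_{k=0}^{l-1}\lip{\rho^{-1}}^{2k}\,\Ex\|r_k(\bu)\|^2 .
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lemma:coordinates}(ii) with $\bc=E_l(\bu)$,
\[
\|\Phi_t(\bu)-\Phi_t(\Rec(\bu))\|^2=\sum_{k=0}^{l-1}t^{2k}\|r_k(\bu)\|^2 .
\]
By Lemma~\ref{lemma:coordinates}(i), the left side is at most $\|\bu-\Rec(\bu)\|^2$ for $t=\lip{\rho}^{-1}$, and at least $\|\bu-\Rec(\bu)\|^2$ for $t=\lip{\rho^{-1}}$. Take expectations.
\end{proof}

The analogy with PCA is exact. Indeed, Lemma~\ref{lemma:coordinates}(ii) gives $\Phi_t\circ\Rec=P\circ\Phi_t$, where $P$ sets to zero every entry of a list except the last. In the coordinates $\Phi_t$, the autoencoder is therefore a linear orthogonal projection, and the gap in \eqref{eq:main} comes only from the distortion of these coordinates. If $\rho$ is affine, the two values of $t$ agree, $\Phi_t$ is an isometry for that value, and both bounds are equalities.

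\begin{remark}[Comparison with the original proof]
The proof in \cite{BF} introduces the partial decoders $D_k=d_k\circ\dots\circ d_l$ and the inner errors $\|E_{k-1}(\bv)-D_k(E_l(\bv))\|^2$. Each inner error is split into two orthogonal terms, and the second term is rewritten until it can be compared with the next inner error. This produces the two recursive inequalities of \cite[Lemma 4.1]{BF}, which are then unrolled separately.

That proof is elementary too, and it rests on the same two facts, \eqref{eq:split} and \eqref{eq:activation}. Its inequalities can be recovered by testing $F_k$ on the pair $E_{k-1}(\bv)$, $D_k(E_l(\bv))$. The saving here comes from composing the maps before choosing the points. The inner errors, their rewriting and the two recursions all disappear, and the decoder enters only through the identity $F_k(d_k(\bh))=(\bzero,t\bh)$.
\end{remark}

\subsection{From the bounds to their consequences}

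We first record the estimate behind the EYS initialization \cite[Corollary 4.1]{BF}. It follows from Theorem~\ref{theorem:main} by computing a trace.

\begin{corollary}
\label{corollary:eys}
Let $\bu\in L^2(\mathscr{P};\R^{n_0})$. For $k=0,\dots,l-1$ in turn, set $\bb_{k+1}:=\Ex[E_k(\bu)]$, let $\lambda_{k,1}\ge\dots\ge\lambda_{k,n_k}$ be the eigenvalues of $\cov[E_k(\bu)]$, and let the columns of $\bV_{k+1}$ be orthonormal eigenvectors for the first $n_{k+1}$ of them. The resulting autoencoder satisfies
\[
\Ex\|\bu-\Rec(\bu)\|^2\le\sum_{k=0}^{l-1}\lip{\rho^{-1}}^{2k}\sum_{i=n_{k+1}+1}^{n_k}\lambda_{k,i}.
\]
Hence the same bound holds for the infimum of the error over any class that contains the orthogonal autoencoders with these dimensions and this activation.
\end{corollary}

\begin{proof}
Deferred to Appendix~\ref{app:proofs}.
\end{proof}

Next, Lemma~\ref{lemma:coordinates}(ii) applies to every latent code, including those the encoder does not select. This limits how much could be gained by replacing the encoder with an exhaustive search of the latent space.

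\begin{corollary}[Quasi-optimality of the encoder]
\label{corollary:quasi}
Let $\kappa:=\lip{\rho}\lip{\rho^{-1}}$. For every symmetric orthogonal autoencoder and every $\bv\in\R^{n_0}$,
\[
\|\bv-\Rec(\bv)\|\le\kappa^{\,l-1}\inf_{\bc\in\R^{n_l}}\|\bv-\Dec(\bc)\| .
\]
\end{corollary}

\begin{proof}
Deferred to Appendix~\ref{app:proofs}.
\end{proof}

Finally, consider the \emph{biorthogonal} autoencoders of \cite{OMR,BF}. These are obtained by replacing $\bV_k^\top$ and $\bV_k$, throughout Section~\ref{sec:symmetric}, with matrices $\bA_k\in\R^{n_k\times n_{k-1}}$ and $\bB_k\in\R^{n_{k-1}\times n_k}$ such that $\bA_k\bB_k=\bI$. The splitting \eqref{eq:split} then has linear part
\[
\bT_k:=\begin{bmatrix}\bI-\bB_k\bA_k\\ \bA_k\end{bmatrix},
\]
which is injective because $[\,\bI\;\;\bB_k\,]\,\bT_k=\bI$. It need not be an isometry, but it can be rescaled just as the activation was.

\begin{proposition}
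\label{prop:biorthogonal}
Given a biorthogonal autoencoder, let $0<\alpha_k\le\beta_k$ be the smallest and largest singular values of $\bT_k$. For every $\bv\in\R^{n_0}$,
\[
\sum_{k=0}^{l-1}\frac{\lip{\rho}^{-2k}\,\|r_k(\bv)\|^2}{(\beta_1\cdots\beta_{k+1})^2}
\le\|\bv-\Rec(\bv)\|^2\le
\sum_{k=0}^{l-1}\frac{\lip{\rho^{-1}}^{2k}\,\|r_k(\bv)\|^2}{(\alpha_1\cdots\alpha_{k+1})^2}.
\]
\end{proposition}

\begin{proof}
Deferred to Appendix~\ref{app:proofs}.
\end{proof}

For orthonormal weights $\alpha_k=\beta_k=1$, and we recover the pointwise form of \eqref{eq:main}.

\section*{Conclusions}

Keeping the residuals of a symmetric orthogonal encoder turns it into a change of coordinates in which reconstruction is a linear projection. From this we obtained
\begin{itemize}
\item \emph{a short proof of the Brivio--Franco theorem}, in which both bounds come from one identity, evaluated at two values of a scaling parameter;
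\item \emph{two extensions}, concerning the quality of the latent code and biorthogonal weights.
\end{itemize}
We do not claim that the constants in the two extensions are optimal. Like those in \eqref{eq:main}, they use only the extreme slopes of the activation and may be pessimistic for deep networks. Estimating the distortion of $\Phi_t$ on the pairs $(\bu,\Rec(\bu))$ that actually occur would be a natural way to sharpen the error bounds for a given dataset.

\appendix
\section{Complementary proofs}
\label{app:proofs}

Nothing in this appendix is used in the proof of Theorem~\ref{theorem:main}.

\begin{proof}[Proof of Corollary~\ref{corollary:eys}]
The construction is well defined, since $E_k$ depends only on the first $k$ layers. Write $\cov_k:=\cov[E_k(\bu)]$. As \eqref{eq:split} is an isometry and $E_k(\bu)-\bb_{k+1}$ has mean zero,
\[
\Ex\|r_k(\bu)\|^2=\operatorname{tr}(\cov_k)-\operatorname{tr}\big(\bV_{k+1}^\top\cov_k\bV_{k+1}\big)=\sum_{i=n_{k+1}+1}^{n_k}\lambda_{k,i}.
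\]
Insert this into the upper bound in \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{corollary:quasi}]
Let $t:=\lip{\rho}^{-1}$, so that $\lip{\rho^{-1}}=\kappa t$. Note that $\kappa\ge\lip{\rho\circ\rho^{-1}}=1$. Apply the upper bound in \eqref{eq:main} to the constant vector $\bv$, and then parts (ii) and (i) of Lemma~\ref{lemma:coordinates}. For every $\bc\in\R^{n_l}$, this gives
\begin{align*}
\|\bv-\Rec(\bv)\|^2&\le\kappa^{2(l-1)}\sum_{k=0}^{l-1}t^{2k}\|r_k(\bv)\|^2\\
&\le\kappa^{2(l-1)}\|\Phi_t(\bv)-\Phi_t(\Dec(\bc))\|^2\le\kappa^{2(l-1)}\|\bv-\Dec(\bc)\|^2.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:biorthogonal}]
Given positive numbers $t,s_1,\dots,s_l$, set
\[
F_k(\bh):=s_k\big(p_k(\bh),\,t\,e_k(\bh)\big),\qquad w_0:=1,\qquad w_k:=s_1\cdots s_k\,t^k .
\]
The map $F_k$ consists of $\bh\mapsto\bT_k(\bh-\bb_k)$, followed by $t\rho$ on the second entry and by multiplication by $s_k$. It is thus nonexpansive for $s_k=\beta_k^{-1}$ and $t=\lip{\rho}^{-1}$, and noncontractive for $s_k=\alpha_k^{-1}$ and $t=\lip{\rho^{-1}}$. Starting from $(\bv)$, replace the last entry $w_{k-1}\bh$ by $w_{k-1}F_k(\bh)$, for $k=1,\dots,l$. The resulting map,
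\[
\Phi(\bv)=\big(w_0s_1\,r_0(\bv),\;\dots,\;w_{l-1}s_l\,r_{l-1}(\bv),\;w_lE_l(\bv)\big),
\]
is nonexpansive for the first choice of parameters and noncontractive for the second. Since $\bA_k\bB_k=\bI$, we have $F_k(d_k(\bh))=(\bzero,s_kt\,\bh)$, whence $\Phi(\Rec(\bv))=(\bzero,\dots,\bzero,w_lE_l(\bv))$. Therefore
\[
\|\Phi(\bv)-\Phi(\Rec(\bv))\|^2=\sum_{k=0}^{l-1}(s_1\cdots s_{k+1})^2\,t^{2k}\,\|r_k(\bv)\|^2,
\]
and the two choices give the two bounds.
\end{proof}

\end{document}
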